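# Matrix-valued S-shaped smoothing functions: Sharp error bounds for absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing methods for the absolute value equation $Ax+B|x|=c$ replace each $|x_j|$ by a smooth scalar function, and the usual error estimate is proportional to $\sigma_{\max}(B)\sqrt n$. We study how far this can be improved when arbitrary smooth maps are allowed. Let $\mathcal S(B)$ be the infimum, over all smoothings of $B|x|$, of the uniform error times the Lipschitz constant of the Jacobian, in Euclidean norms. For every $B\neq0$ with singular values $\sigma_1\ge\dots\ge\sigma_n$, we prove

$$\frac1{\sqrt{8\pi}}\max_k\frac{\sigma_1^2+\dots+\sigma_k^2}{\sqrt k}\ \le\ \mathcal S(B)\ \le\ \frac14\sqrt{\sigma_1^4+\dots+\sigma_n^4}.$$

The two sides differ by a factor $O(\sqrt{1+\ln n})$. For every list of singular values, one matrix attains the upper bound, and one attains the lower bound up to an absolute constant. The upper bound comes from S-shaped functions evaluated at the matrix $BB^T$. A variant loses only a factor $2/\sqrt3$ and keeps all Newton matrices nonsingular when $\sigma_{\min}(A)>\sigma_{\max}(B)$. We also find the exact optimum among componentwise smoothings and show that, in the worst case, it exceeds $\mathcal S(B)$ by a factor of order $n^{1/4}$.

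*Keywords:* Absolute value equation, smoothing function, lower bound, Schatten norm.

*AMS Subject Classification 2010:* 65K10, 41A44, 90C33.

## 1 Introduction

We are concerned with the absolute value equation (AVE)

$$H(x):=Ax+B|x|-c=0,\tag{1}$$

in which $A$ and $B\ne0$ are real $n\times n$ matrices, $c\in\mathbb R^n$, and the absolute value is taken entrywise. Equation (1) goes back to Rohn [17] and is closely tied to linear complementarity problems [14]; see [8] for a survey. If $\sigma_{\min}(A)>\sigma_{\max}(B)$, then $x\mapsto A^{-1}(c-B|x|)$ is a contraction and (1) has exactly one solution.

Smoothing methods for (1) substitute a differentiable scalar function for each $|x_j|$ [4, 11, 18, 19], in the tradition of Chen and Mangasarian [5]. Yilmaz [24] uses $\tilde\varphi_i(t,\tau)=t\,\phi_i(t/\tau)$ with the three S-shaped functions

$$\phi_1(s)=\frac{s}{\sqrt{1+s^2}},\qquad \phi_2(s)=\tanh s,\qquad \phi_3(s)=\begin{cases}(3s-s^3)/2,&|s|\le1,\\ \operatorname{sgn}s,&|s|>1,\end{cases}$$

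and obtains the following estimate.

**Theorem 1** ([24, Theorem 2])**.** *Let $\tilde\Phi_i(x,\tau)$ have entries $\tilde\varphi_i(x_j,\tau)$. For $i=1,2,3$, $x\in\mathbb R^n$ and $\tau>0$,*

$$\|B|x|-B\tilde\Phi_i(x,\tau)\|\le\sigma_{\max}(B)\sqrt n\,\tau .$$

The error alone can be reduced by rescaling $\tau$. The price is a proportionally larger Lipschitz constant of the Jacobian, which is the constant in the quadratic estimate for a Newton step. The quantity to be improved is therefore the product of the two.

**Definition 1.** *For a continuously differentiable map $g:\mathbb R^n\to\mathbb R^n$, put*

$$\varepsilon(g)=\sup_x\|B|x|-g(x)\|,\qquad L(g)=\sup_{x\ne y}\frac{\|g'(x)-g'(y)\|}{\|x-y\|}.$$

*i. The map $g$ is a smoothing of $B|x|$ if both numbers are finite. The infimum of $\varepsilon(g)L(g)$ over all smoothings is denoted by $\mathcal S(B)$.*

*ii. A smoothing is componentwise if $g(x)=g_0+B(\varphi_1(x_1),\dots,\varphi_n(x_n))^T$ for a vector $g_0$ and real functions $\varphi_j$. The infimum over these smoothings is denoted by $\mathcal S_{\rm cw}(B)$.*

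Each smoothing generates the family $Ax+\tau g(x/\tau)-c$, whose error is $\tau\varepsilon(g)$ and whose Jacobian has Lipschitz constant $L(g)/\tau$. The componentwise class allows a different function and a different parameter for each coordinate. It also contains every smoothing obtained by convolution, $g(x)=\mathbb E\,B|x+\xi|$, even if the entries of the random vector $\xi$ are dependent.

The trade-off in Definition 1 is well studied for real-valued functions. It underlies the methods of Nesterov [16] and Beck and Teboulle [1], and the Lasry–Lions regularization [13] gives a dimension-free bound for every real-valued Lipschitz function. The closest work to ours is that of Samakhoana and Grimmer [20], who determine the optimal convex smoothings of sublinear functions. For $|t|$, their optimum is $1/4$, attained by a shifted Huber function [10]. Further real-valued results appear in [21, 23].

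These techniques do not directly extend to vector-valued maps; see [2, Section 13.1.3]. Obstructions to dimension-free smooth approximation go back to Wells [22] and Nemirovskii and Semenov [15], so growth with $n$ is to be expected when $B=I$. To our knowledge, the dependence on a general matrix $B$ has not been determined.

Theorem 1 gives $\mathcal S(B)=O(\sqrt n\,\sigma_{\max}(B)^2)$. In this study we prove that every $B\neq0$ satisfies

$$\tfrac14K(B)\le\mathcal S(B)\le\tfrac14N(B),\qquad K(B):=\max_{1\le k\le n}\kappa_k\sum_{i=1}^k\sigma_i^2,\qquad N(B):=\Big(\sum_{i=1}^n\sigma_i^4\Big)^{1/2}.\tag{2}$$

Here $N(B)$ is the squared Schatten 4-norm, and $\kappa_k$ is the mean of $|\theta_1|$ for $\theta$ uniform on the unit sphere of $\mathbb R^k$. If $z$ is a standard Gaussian vector in $\mathbb R^k$, then

$$\kappa_k=\frac{\sqrt{2/\pi}}{\mathbb E\|z\|},\qquad \kappa_1=1,\qquad \sqrt{\frac2{\pi k}}\le\kappa_k\le\frac1{\sqrt k}.\tag{3}$$

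The upper bound in (2) is the best possible bound in terms of the singular values, and the lower bound is best possible up to an absolute constant. No choice of scalar smoothing functions reaches the upper bound in general: there are matrices with $\mathcal S(B)\le\sqrt2/4$ and $\mathcal S_{\rm cw}(B)\ge n^{1/4}/4$.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_F$ for the Frobenius norm, $e_j$ for the coordinate vectors, and $\mathbf 1$ for the all-ones vector. The matrix $B$ has columns $b_j$, rank $r$, and singular value decomposition $B=\sum_i\sigma_iu_iv_i^T$ with $\sigma_1\ge\dots\ge\sigma_n$. The orthogonal matrix with columns $v_i$ is $V$. We put $\lambda_i=\sigma_i^2$ and $M=BB^T=\sum_jb_jb_j^T$.

Section 2 contains three constructions, the lower bounds, and an application to Newton's method. Section 3 evaluates the bounds on examples, and Section 4 concludes.

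## 2 Main Results

### 2.1 Smoothing Techniques

Our smoothings are sums of curves, one for each variable.

**Lemma 1.** *Let $g(x)=g_0+\sum_jg_j(x_j)$, where each $g_j:\mathbb R\to\mathbb R^n$ is continuously differentiable. Then $L(g)=\max_j\operatorname{Lip}(g_j')$.*

*Proof.* We have $\|g'(x)-g'(y)\|^2\le\|g'(x)-g'(y)\|_F^2=\sum_j\|g_j'(x_j)-g_j'(y_j)\|^2$, which gives one inequality. The other follows by changing one variable at a time. □

In a componentwise smoothing, the $j$th column of the Jacobian moves from $-b_j$ to $b_j$ along a straight line. We let it follow a curve instead, so that on leaving the origin it recovers the leading singular directions first.

Consider the S-shaped functions $\operatorname{sgn}(s)(1-q(|s|))$, where $q$ is one of

$$q_1(s)=e^{-s},\qquad q_2(s)=\frac1{1+s}.$$

For $b_j\ne0$ and $s\ge0$, define

$$p_j(s)=q(sM)b_j=\sum_{i=1}^rq(s\lambda_i)\langle u_i,b_j\rangle u_i,\qquad t_j(s)=\int_0^s\|p_j'(v)\|\,dv .$$

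The curve $p_j$ starts at $b_j$, tends to $0$, and has nonzero velocity. Its length $T_j$ is finite because each of its coordinates in the basis $(u_i)$ is monotone. Let $P_j$ be its parametrization by arc length, extended by zero:

$$P_j(t_j(s))=p_j(s),\qquad P_j(t)=0\quad\text{for }t\ge T_j.$$

If $b_j=0$, put $p_j=P_j=0$ and $t_j=T_j=0$. In all cases $P_j$ is 1-Lipschitz and $P_j(0)=b_j$. Now set

$$g(x)=\sum_{j=1}^n\left(\int_0^{|x_j|}\big(b_j-P_j(t)\big)\,dt+\frac12\int_0^\infty P_j(t)\,dt\right).\tag{4}$$

The maps obtained from $q_1$ and $q_2$ are denoted by $g^{(1)}$ and $g^{(2)}$.

**Theorem 2.** *For every $B\neq0$, both maps are smoothings with $L(g^{(1)})\le1$ and $L(g^{(2)})\le1$. Moreover,*

$$\varepsilon(g^{(1)})\le\frac14N(B),\qquad \varepsilon(g^{(2)})\le\frac1{2\sqrt3}N(B).$$

*Proof.* The $j$th summand of (4) has derivative $\operatorname{sgn}(x_j)(b_j-P_j(|x_j|))$. This vanishes at $0$ and is 1-Lipschitz on each closed half-line, hence on $\mathbb R$. Lemma 1 gives $L(g)\le1$.

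By (4),

$$B|x|-g(x)=\frac12\sum_j\int_0^\infty\operatorname{sgn}(|x_j|-t)\,P_j(t)\,dt .$$

Let $u$ be a unit vector. Substituting $t=t_j(s)$ and applying the Cauchy–Schwarz inequality, we obtain

$$\begin{aligned}2\,|\langle u,B|x|-g(x)\rangle|&\le\sum_j\int_0^\infty|\langle u,p_j(s)\rangle|\,\|p_j'(s)\|\,ds\\&\le\Big(\int_0^\infty\sum_j\langle u,p_j(s)\rangle^2ds\Big)^{1/2}\Big(\int_0^\infty\sum_j\|p_j'(s)\|^2ds\Big)^{1/2}.\end{aligned}$$

Since $\sum_jb_jb_j^T=M$, the first integral is

$$\int_0^\infty u^TMq(sM)^2u\,ds=\sum_{i=1}^r\langle u,u_i\rangle^2\int_0^\infty\lambda_iq(s\lambda_i)^2ds\le\int_0^\infty q(s)^2ds.$$

The second is

$$\int_0^\infty\sum_j\|p_j'(s)\|^2ds=\sum_{i=1}^r\int_0^\infty\lambda_i^3q'(s\lambda_i)^2ds=N(B)^2\int_0^\infty q'(s)^2ds.\tag{5}$$

The pair $\big(\int q^2,\int q'^2\big)$ equals $(\frac12,\frac12)$ for $q_1$ and $(1,\frac13)$ for $q_2$. Taking the supremum over $u$ and $x$ proves both estimates. □

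The second map has a further property that is needed for Newton's method.

**Theorem 3.** *The Jacobian of $g=g^{(2)}$ satisfies $\|g'(x)\|\le\sigma_1$ for all $x$. Consequently, if $\gamma:=\sigma_{\min}(A)-\sigma_1>0$, then $A+g'(x)$ is nonsingular and its inverse has norm at most $1/\gamma$.*

*Proof.* If $|x_j|=t_j(s)$ with $0<s<\infty$, the $j$th column of $g'(x)$ is

$$\pm M(M+\mu_jI)^{-1}b_j,\qquad \mu_j=1/s.$$

The cases $x_j=0$ and $|x_j|\ge T_j$ are the limits $\mu_j\to\infty$ and $\mu_j\to0$. Signs of columns do not affect the norm. It therefore suffices to bound the matrix $J$ with columns $M(M+\mu_jI)^{-1}b_j$, for arbitrary $\mu_j>0$. After dividing $B$ by $\sigma_1$ and each $\mu_j$ by $\sigma_1^2$, we may assume $\sigma_1=1$.

The columns of $J$ lie in the span of $u_1,\dots,u_r$, and

$$\langle u_i,Je_j\rangle=V_{ji}\,\frac{\lambda_i^{3/2}}{\lambda_i+\mu_j},\qquad i\le r.$$

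We use the classical factorization argument for entrywise products of matrices [9, Chapter 5]. In the Hilbert space $\mathbb R\oplus L^2(0,\infty)$, take

$$\xi_i=\sqrt{\lambda_i}\,\big(1,\ (1-\lambda_i)e^{-\lambda_is}\big),\qquad \zeta_j=\frac1{1+\mu_j}\big(1,\ -\mu_je^{-\mu_js}\big).$$

Then

$$\langle\xi_i,\zeta_j\rangle=\frac{\sqrt{\lambda_i}}{1+\mu_j}\Big(1-\frac{\mu_j(1-\lambda_i)}{\lambda_i+\mu_j}\Big)=\frac{\lambda_i^{3/2}}{\lambda_i+\mu_j}.$$

Because $0<\lambda_i\le1$, we also have

$$\|\xi_i\|^2=\lambda_i+\frac{(1-\lambda_i)^2}2\le1,\qquad\|\zeta_j\|^2=\frac{1+\mu_j/2}{(1+\mu_j)^2}\le1.$$

For $w\in\mathbb R^n$, the orthogonality of $V$ now gives

$$\|Jw\|^2=\sum_{i=1}^r\Big\langle\xi_i,\sum_jV_{ji}w_j\zeta_j\Big\rangle^2\le\sum_{i=1}^n\Big\|\sum_jV_{ji}w_j\zeta_j\Big\|^2=\sum_jw_j^2\|\zeta_j\|^2\le\|w\|^2 .$$

This proves the first claim. The second follows from $\|(A+g'(x))w\|\ge\gamma\|w\|$. □

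**Remark 1.** This property is not automatic. For each function of [24], the error $t-\tilde\varphi_i(t,1)$ is positive for small $t>0$ and tends to zero as $t\to\infty$. Hence $\tilde\varphi_i(\cdot,1)$ has a slope $m>1$ at some point. For $n=1$, $A=1$ and $B=-1/m$, the smoothed derivative vanishes there although $\gamma>0$. The nonsingularity statement in [24, Theorem 4] thus needs a stronger hypothesis for these functions.

The same feature, an error that vanishes both at the origin and at infinity, is the basis of our third construction. It lets us smooth different groups of singular directions at different scales without accumulating their errors. Put

$$\psi(t)=|t|\,\frac{1+\phi_3(2|t|-3)}2 .$$

This function is continuously differentiable and satisfies $0\le\psi(t)\le|t|$. It equals $0$ for $|t|\le1$ and $|t|$ for $|t|\ge2$. For $y=|t|-1\in(0,1)$ we have $\psi=3y^2+y^3-2y^4$, so $|\psi''|=|6+6y-24y^2|\le12$.

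For $l=0,1,\dots$, let $B_l$ be the sum of the terms $\sigma_iu_iv_i^T$ with $16^l\le i<16^{l+1}$ and $i\le n$. Only finitely many $B_l$ are nonzero. Define

$$g^{(3)}(x)=\sum_{j=1}^n\sum_{l\ge0}2^l\psi(2^{-l}x_j)\,B_le_j .$$

**Theorem 4.** *If $V_{ji}^2\le2/n$ for all $i,j$, then $\varepsilon(g^{(3)})L(g^{(3)})\le100\,K(B)$.*

*Proof.* Put $W=\sqrt{\pi/2}\,K(B)$. By (3),

$$\lambda_1+\dots+\lambda_k\le W\sqrt k,\qquad 1\le k\le n.\tag{6}$$

In particular $\lambda_k\le W/\sqrt k$. Together with the hypothesis on $V$, these inequalities give

$$\|B_l\|^2\le4^{-l}W,\qquad\|B_le_j\|^2\le\frac2n\,4^{l+1}W .$$

The second derivative of $2^l\psi(2^{-l}t)$ is bounded by $12\cdot2^{-l}$ and vanishes outside $2^l\le|t|\le2^{l+1}$. These sets overlap only at their endpoints. Hence Lemma 1 gives $L(g^{(3)})\le12\sqrt{8W/n}$.

Let $d_l(t)=|t|-2^l\psi(2^{-l}t)$. Then $0\le d_l(t)\le|t|$, and $d_l(t)=0$ when $|t|\ge2^{l+1}$. Therefore

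$$\sum_l4^{-l}d_l(t)^2\le\sum_{l:\,2^{l+1}>|t|}4^{-l}t^2\le\frac{16}3 .$$

The matrices $B_l$ have mutually orthogonal ranges, so

$$\|B|x|-g^{(3)}(x)\|^2=\sum_l\Big\|B_l\sum_jd_l(x_j)e_j\Big\|^2\le W\sum_j\sum_l4^{-l}d_l(x_j)^2\le\frac{16}3Wn .$$

Multiplying the two estimates gives $\varepsilon(g^{(3)})L(g^{(3)})\le96\sqrt{\pi/3}\,K(B)<100K(B)$. □

### 2.2 Lower Bounds

The next theorem applies to all smoothings. They may depend on $B$ in any way and may couple all the variables.

**Theorem 5.** *Let $g$ be any smoothing of $B|x|$.*

*(i) For every $1\le k\le n$,*

$$\varepsilon(g)L(g)\ge\frac{\kappa_k}4\sum_{i=1}^k\sigma_i^2 .$$

*(ii) If the columns of $B$ are mutually orthogonal, then $\varepsilon(g)L(g)\ge\frac14N(B)$.*

*Proof.* Write $\varepsilon=\varepsilon(g)$ and $L=L(g)$. We have $L>0$, since no affine map stays within bounded distance of $B|x|$.

Replace $g$ by the average of $g(Dx)$ over all diagonal sign matrices $D$. The error is still at most $\varepsilon$ and the Jacobian is still $L$-Lipschitz. The new map is even in each variable, so $\partial_jg(x)=0$ whenever $x_j=0$. Consequently,

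$$\|\partial_jg(x)\|\le L|x_j|\qquad\text{for all }x\text{ and }j.\tag{7}$$

(i) We turn the error into a bounded vector field on $\mathbb R^k$ with large average divergence. Let $U=[u_1,\dots,u_k]$ and $a_j=U^Tb_j$, so that $\sum_j\|a_j\|^2=\sum_{i\le k}\sigma_i^2$. Choose unit vectors $\theta_j\in\mathbb R^k$ with $a_j=\|a_j\|\theta_j$.

Fix $\delta>0$ and a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,-\delta]$ and $1$ on $[\delta,\infty)$. For $z\in\mathbb R^k$, define

$$x_j(z)=\frac{\|a_j\|}L\,\chi(\langle\theta_j,z\rangle),\qquad R(z)=U^T\big(Bx(z)-g(x(z))\big).$$

Since $x(z)\ge0$, we have $\|R(z)\|\le\varepsilon$. The field $R$ is continuously differentiable with bounded derivative. By the chain rule and (7),

$$\begin{aligned}\operatorname{div}R(z)&=\sum_j\frac{\|a_j\|}L\,\chi'(\langle\theta_j,z\rangle)\,\big\langle\theta_j,\ a_j-U^T\partial_jg(x(z))\big\rangle\\&\ge\sum_j\frac{\|a_j\|^2}L\,\chi'(\langle\theta_j,z\rangle)\big(1-\chi(\langle\theta_j,z\rangle)\big).\end{aligned}$$

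The function $\chi'(1-\chi)$ is nonnegative, is supported in $[-\delta,\delta]$, and has integral $1/2$. Let $z$ be standard Gaussian, so that each $\langle\theta_j,z\rangle$ is a standard normal variable. Gaussian integration by parts gives

$$\varepsilon\,\mathbb E\|z\|\ge\mathbb E\langle z,R(z)\rangle=\mathbb E\operatorname{div}R(z)\ge\frac{e^{-\delta^2/2}}{2L\sqrt{2\pi}}\sum_{i=1}^k\sigma_i^2 .$$

Letting $\delta\to0$ and using (3) proves (i).

(ii) Here the singular values are the numbers $\|b_j\|$. Choose the $x_j$ independently and uniformly from $\{0,\|b_j\|/L\}$. For $b_j\ne0$, put

$$R_j(x)=\langle b_j,Bx-g(x)\rangle/\|b_j\|.$$

By (7), raising $x_j$ from $0$ to $\|b_j\|/L$ with the other variables fixed increases $R_j$ by at least

$$\int_0^{\|b_j\|/L}(\|b_j\|-Lt)\,dt=\frac{\|b_j\|^2}{2L}.$$

Two numbers that differ by $d$ have mean square at least $d^2/4$. Hence $\mathbb ER_j^2\ge\|b_j\|^4/(16L^2)$. Bessel's inequality gives $\sum_jR_j^2\le\varepsilon^2$, and (ii) follows. □

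Theorems 2 and 5 prove (2). They also give the exact value $\mathcal S(B)=N(B)/4$ whenever $B$ has orthogonal columns or rank one.

The proof of (i) is related in spirit to the lower bounds for Lipschitz extension in [12], which also extract a linear obstruction from the derivative of a nonlinear map. The number $1/\kappa_k$ is the 1-summing constant of Euclidean $k$-space [6].

For componentwise smoothings, the optimum can be found exactly.

**Theorem 6.** *For every $B\neq0$,*

$$\mathcal S_{\rm cw}(B)=\frac14\max_{\|u\|=1}\sum_j\|b_j\|\,|\langle u,b_j\rangle|\ \le\ \frac14\sigma_1\|B\|_F.\tag{8}$$

*The inequality is an equality if the columns of $B$ have equal norms and $B^T\mathbf 1=\sigma_1\mathbf 1$.*

*Proof.* Zero columns can be ignored. Let $g$ be componentwise and put $w_j=\|b_j\|/L(g)$. By Lemma 1, $\varphi_j'$ is $(1/w_j)$-Lipschitz. The error $d_j(t)=|t|-\varphi_j(t)$ therefore satisfies

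$$\frac{d_j(w_j)+d_j(-w_j)}2-d_j(0)\ge w_j-\frac{w_j}2=\frac{w_j}2 .$$

So $d_j$ takes two values that differ by at least $w_j/2$. Given a unit vector $u$, we can thus choose $x$ and $y$ such that, for every $j$,

$$\langle u,b_j\rangle\big(d_j(x_j)-d_j(y_j)\big)\ge|\langle u,b_j\rangle|\,w_j/2.$$

Summing over $j$ gives $2\varepsilon(g)\ge\frac12\sum_jw_j|\langle u,b_j\rangle|$. This is the required lower bound.

For the upper bound, take $w_j=\|b_j\|$, $g_0=0$, and the shifted Huber functions

$$\varphi_j(t)=\begin{cases}t^2/(2w_j)+w_j/4,&|t|\le w_j,\\|t|-w_j/4,&|t|>w_j.\end{cases}$$

Then $L(g)=1$ and $|d_j|\le\|b_j\|/4$, which proves the formula.

The inequality in (8) is the Cauchy–Schwarz inequality. Under the last hypothesis, $u=\mathbf 1/\sqrt n$ gives equality. □

We can now state how sharp (2) is, and how much is lost by smoothing componentwise.

**Theorem 7.** *(i) Every matrix $B$ of rank $r\ge1$ satisfies*

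$$N(B)\le\sqrt{\tfrac\pi2\big(1+\tfrac14\ln r\big)}\;K(B).$$

*Thus $g^{(1)}$ is optimal within this factor for every $B$.*

*(ii) Fix singular values $\sigma_1\ge\dots\ge\sigma_n\ge0$ with $\sigma_1>0$, and hence the numbers $N$ and $K$. Over all matrices with these singular values, the maximum of $\mathcal S(B)$ is exactly $N/4$, and the infimum lies in $[K/4,\,100K]$.*

*(iii) For each $k$, the constant $\kappa_k/4$ in Theorem 5(i) is the largest one valid for all $n\ge k$ and all $B$.*

*(iv) Every matrix $B$ of rank $r\ge1$ satisfies $\mathcal S_{\rm cw}(B)\le(\pi r/2)^{1/4}\mathcal S(B)$. For $n\ge2$, the matrix*

$$B^{[n]}=aI+\frac{1-a}n\mathbf 1\mathbf 1^T,\qquad a=(n-1)^{-1/4},\tag{9}$$

*satisfies*

$$\mathcal S(B^{[n]})\le\frac{\sqrt2}4,\qquad \mathcal S_{\rm cw}(B^{[n]})=\frac14\sqrt{1+\sqrt{n-1}}\ \ge\ \frac{n^{1/4}}4 .$$

*Proof.* (i) Let $w_k=\sqrt k-\sqrt{k-1}$. For $k\ge2$,

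$$w_k^2=\Big(\int_{k-1}^k\frac{dt}{2\sqrt t}\Big)^2\le\frac14\ln\frac k{k-1},$$

so $\sum_{k\le r}w_k^2\le1+\frac14\ln r$. Inequality (6) holds for every $B$. With $\lambda_{r+1}=0$, two summations by parts give

$$\begin{aligned}N(B)^2&=\sum_{k=1}^r(\lambda_k-\lambda_{k+1})\sum_{i=1}^k\lambda_i\le W\sum_{k=1}^r(\lambda_k-\lambda_{k+1})\sqrt k\\&=W\sum_{k=1}^r\lambda_kw_k\le W\,N(B)\sqrt{1+\tfrac14\ln r}.\end{aligned}$$

Since $W=\sqrt{\pi/2}\,K(B)$, the claim follows.

(ii) By (2), all values lie in $[K/4,N/4]$. The matrix $\operatorname{diag}(\sigma_i)$ attains $N/4$ by Theorem 5(ii). The Hartley matrix

$$V_{ji}=n^{-1/2}\big(\cos(2\pi ij/n)+\sin(2\pi ij/n)\big)$$

is orthogonal and has $V_{ji}^2\le2/n$. Theorem 4 therefore applies to $B=\operatorname{diag}(\sigma_i)V^T$ and gives $\mathcal S(B)\le100K$.

(iii) Take unit columns $b_1,\dots,b_n$ in $\mathbb R^k\subset\mathbb R^n$ whose empirical distribution converges weakly, as $n\to\infty$, to the uniform distribution on the sphere of $\mathbb R^k$. Then $\sum_{i\le k}\sigma_i^2=n$. The functions $u\mapsto\frac1n\sum_j|\langle u,b_j\rangle|$ are 1-Lipschitz and converge pointwise to $\kappa_k$ on that sphere, so they converge uniformly. By (8),

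$$\mathcal S(B)\le\mathcal S_{\rm cw}(B)=\big(\kappa_k/4+o(1)\big)\,n.$$

(iv) The geometric mean of the bounds in Theorem 5(i) for $k=1$ and $k=r$ gives

$$\mathcal S(B)\ge\tfrac14\sqrt{\kappa_r}\,\sigma_1\|B\|_F.$$

The first claim now follows from (8) and (3).

The singular values of $B^{[n]}$ are $1,a,\dots,a$. Hence $N(B^{[n]})=\sqrt2$ and $\|B^{[n]}\|_F^2=1+\sqrt{n-1}$. The matrix is symmetric, its columns have equal norms, and $B^{[n]}\mathbf 1=\mathbf 1$. Theorems 2 and 6 complete the proof. □

**Remark 2.** The logarithm in (i) cannot be avoided by any pair of bounds that depend only on the singular values. For $\sigma_i=i^{-1/4}$ we have $N\ge\sqrt{\ln n}$ and $K\le2$. By (ii), one matrix with these singular values has $\mathcal S(B)\ge\frac14\sqrt{\ln n}$, while another has $\mathcal S(B)\le200$.

### 2.3 Algorithm

We now explain what the bounds mean for solving (1).

**Assumption 1.** *The number $\gamma=\sigma_{\min}(A)-\sigma_1$ is positive.*

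Let $x^*$ be the solution of (1). Then

$$\gamma\|x-x^*\|\le\|H(x)\|\le(\|A\|+\sigma_1)\|x-x^*\|.\tag{10}$$

Fix a smoothing $g$. Every solution $\bar x$ of $Ax+g(x)=c$ satisfies $H(\bar x)=B|\bar x|-g(\bar x)$, and every point is such a solution for some $c$. By (10), the supremum of $\|\bar x-x^*\|$ over all $c$ and all smoothed solutions lies between $\varepsilon(g)/(\|A\|+\sigma_1)$ and $\varepsilon(g)/\gamma$. Theorems 5 and 6 are therefore also lower bounds on the worst-case error of the smoothed solution, for a given $L(g)$.

The quantity $N(B)$ also controls how quickly the smoothing parameter can be reduced. We illustrate this with a standard short-step scheme; compare the noninterior path-following method in [3]. Let $g=g^{(2)}$ and

$$\tilde H(x,\tau)=Ax+\tau\big(g(x/\tau)-g(0)\big)-c .$$

We assume $c\ne0$, since otherwise $x^*=0$.

**Short-Step Smoothing Newton Algorithm**

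**Step 0** Set $x^0=0$, $\tau_0=\|c\|/\gamma^2$, $\eta=3\gamma^2/(6\gamma^2+4N(B))$ and $k=0$.

**Step 1** Stop if $\|H(x^k)\|$ is below the required tolerance.

**Step 2** Solve $\big(A+g'(x^k/\tau_k)\big)d^k=-\tilde H(x^k,\tau_k)$.

**Step 3** Set $x^{k+1}=x^k+d^k$ and $\tau_{k+1}=(1-\eta)\tau_k$. Increase $k$ by one and return to Step 1.

**Theorem 8.** *Under Assumption 1, the algorithm is well defined and*

$$\gamma\|x^k-x^*\|\le\|H(x^k)\|\le\frac{(1-\eta)^k}{2\eta}\|c\| .$$

*Proof.* Theorem 3 shows that Step 2 is solvable. Put $C=\frac23N(B)$, so that $2\eta(\gamma^2+C)=\gamma^2$. We first show that $\|\partial_\tau\tilde H\|\le C$. With $y=x/\tau$, formula (4) gives

$$\partial_\tau\tilde H(x,\tau)=g(y)-g(0)-g'(y)y=\sum_j\int_0^{|y_j|}tP_j'(t)\,dt .$$

For a unit vector $u$, it follows that

$$\begin{aligned}|\langle u,\partial_\tau\tilde H\rangle|&\le\sum_j\int_0^\infty t_j(s)|\langle u,p_j'(s)\rangle|\,ds\\&\le\Big(\sum_j\int_0^\infty\frac{t_j(s)^2}{s^2}\,ds\Big)^{1/2}\Big(\int_0^\infty s^2u^TM^3q_2'(sM)^2u\,ds\Big)^{1/2}.\end{aligned}$$

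Hardy's inequality [7] states that $\int_0^\infty\big(s^{-1}\int_0^sf\big)^2ds\le4\int_0^\infty f^2$ for $f\in L^2(0,\infty)$. Together with (5), it bounds the first factor by $2N(B)/\sqrt3$. Diagonalizing $M$ bounds the second by $\big(\int_0^\infty s^2(1+s)^{-4}ds\big)^{1/2}=1/\sqrt3$. Thus $\|\partial_\tau\tilde H\|\le C$.

Next we prove by induction that $\|\tilde H(x^k,\tau_k)\|\le\gamma^2\tau_k$. This holds for $k=0$. If it holds for $k$, then $\|d^k\|\le\gamma\tau_k$ by Theorem 3. The Jacobian of $\tilde H(\cdot,\tau_k)$ is $(1/\tau_k)$-Lipschitz, so

$$\|\tilde H(x^{k+1},\tau_{k+1})\|\le\frac{\|d^k\|^2}{2\tau_k}+C\eta\tau_k\le\Big(\frac{\gamma^2}2+C\eta\Big)\tau_k=\gamma^2\tau_{k+1}.$$

Finally, Theorem 2 gives $\|H(x)-\tilde H(x,\tau)\|\le2\tau\varepsilon(g)\le C\tau$. Hence $\|H(x^k)\|\le(\gamma^2+C)\tau_k$, and (10) completes the proof. □

Theorem 8 is meant only to show the role of $N(B)$ in Newton continuation. We do not claim that the scheme is faster than the fixed point iteration, which also converges under Assumption 1.

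## 3 Numerical Examples

The numbers below are evaluations of the preceding formulas, not results of solver runs.

**Problem 1.** Let $B=-I$, as in Problems 1–4 of [24]. Theorems 2 and 5 give $\mathcal S(B)=\sqrt n/4$. The functions of [24] give $\varepsilon L=E_iL_i\sqrt n$, where $E_i=\max_t\big(|t|-\tilde\varphi_i(t,1)\big)$ and $L_i$ is the Lipschitz constant of $\partial_t\tilde\varphi_i(\cdot,1)$. Adding the constant $E_i/2$ to the function halves the error.

*Table 1: The functions of [24] for $B=-I$. The optimal value of $\varepsilon L/\sqrt n$ is $0.25$.*

| Function | $E_i$ | $L_i$ | $\varepsilon L/\sqrt n$ | After the shift |
|---|---|---|---|---|
| $\tilde\varphi_1$ | 0.3003 | 2 | 0.601 | 0.300 |
| $\tilde\varphi_2$ | 0.2785 | 2 | 0.557 | 0.278 |
| $\tilde\varphi_3$ | 0.1740 | 3 | 0.522 | 0.261 |

For this matrix, the shifted function $\tilde\varphi_3$ is within $5\%$ of the optimum over all smooth maps. The remaining test problem of [24] has a diagonal $B$, for which Theorems 5 and 6 give $\mathcal S_{\rm cw}(B)=\mathcal S(B)$. The loss in Theorem 7(iv) therefore does not appear on those test problems.

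**Problem 2.** Let $B=B^{[n]}$ be the matrix (9). Applying $\tilde\varphi_3$ to every coordinate gives $\varepsilon=E_3\sqrt n$ and $L=3\|B\|_F/\sqrt n$. Every smoothing has $\varepsilon L\ge0.25$ by Theorem 5(i).

*Table 2: The product $\varepsilon L$ for the matrices (9).*

| $n$ | $\tilde\varphi_3$ | Best componentwise | $g^{(2)}$ | $g^{(1)}$ |
|---|---|---|---|---|
| 17 | 1.167 | 0.559 | $\le0.409$ | $\le0.354$ |
| 257 | 2.153 | 1.031 | $\le0.409$ | $\le0.354$ |
| 4097 | 4.209 | 2.016 | $\le0.409$ | $\le0.354$ |
| 65537 | 8.370 | 4.008 | $\le0.409$ | $\le0.354$ |

**Problem 3.** Let $B$ be the real symmetric circulant matrix whose eigenvalue at frequency $m=0,\dots,n-1$ is $(1+\min\{m,n-m\})^{-1/3}$. This is a discrete periodic fractional integration operator. Its columns have equal norms, $B\mathbf 1=\mathbf 1$, and $\sigma_1=1$. Moreover,

$$\|B\|_F^2\ge n^{1/3},\qquad N(B)^2\le1+2\sum_{m\ge2}m^{-4/3}\le7.$$

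Theorems 2 and 6 give

$$\mathcal S(B)\le\frac{\sqrt7}4,\qquad\mathcal S_{\rm cw}(B)\ge\frac{n^{1/6}}4 .$$

Thus the product $\varepsilon L$ stays bounded under mesh refinement for the maps (4), whereas it diverges for every sequence of componentwise smoothings.

## 4 Conclusions

For a fixed Lipschitz constant of the Jacobian, the best Euclidean error bound for smoothing $B|x|$ in terms of the singular values is proportional to $(\sum_i\sigma_i^4)^{1/2}$, with constant $1/4$. An S-shaped function of the matrix $BB^T$ achieves it. For each individual matrix of rank $r$, no smoothing improves on this construction by more than a factor $\sqrt{\frac\pi2(1+\frac14\ln r)}$, which is below $2.24$ for $r\le6000$. Scalar smoothing functions, however they are chosen, can lose a factor of order $n^{1/4}$, and the best of them never lose more than this order.

The order of $\mathcal S(B)$ inside the logarithmic window (2) depends on the right singular vectors, and we have not determined it for every matrix. We also do not know whether the constant $1/4$ can always be attained together with the Jacobian bound of Theorem 3. Finally, the maps (4) can be evaluated from a singular value decomposition and one-dimensional quadratures, but their practical cost remains to be studied.
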